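# Deterministic Toeplitz Compressed Sensing Matrices Beyond the Quadratic Barrier, with Applications to Sparse Channel Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A channel with $n$ taps, $S$ of them nonzero, can be estimated from few consecutive output samples when it is probed with a random training sequence. Known deterministic sequences with comparable noise guarantees require at least on the order of $S^2$ samples. This paper removes that barrier. Fix $\alpha>0$, let $n$ be sufficiently large, and let $\exp((\log\log n)^6)\le S\le n$. We construct, in deterministic polynomial time, a $\pm1$ training sequence for which at most $S^{1+\alpha}$ consecutive samples determine every $S$-sparse channel by linear programming. In Gaussian noise, the $\ell_1$ error of the Dantzig selector is, with high probability, within a factor $O(S^\alpha)$ of that of an oracle that knows the support. A real-valued sequence gives the same conclusion for the squared $\ell_2$ error from at most $S^{3/2+\alpha}$ samples. The proofs establish a robust null space property, not the restricted isometry property. The main new tool is an explicit family of filters whose outputs can be stably separated from their sum whenever their inputs are sparse.

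## I. Introduction

Compressed sensing (CS) concerns the recovery of a sparse vector $\beta\in\mathbb R^n$ from $k\ll n$ noisy linear observations $y=X\beta+\eta$. In channel estimation, the designer does not choose $X$ freely. A training sequence $x_1,\dots,x_{n+k-1}$ is sent through a channel with impulse response $\beta$. In the absence of guard intervals, only $k$ consecutive outputs are free of unknown data. The observation matrix is then the partial Toeplitz matrix

$$X_{ij}=x_{n+i-j},\qquad 1\le i\le k,\quad 1\le j\le n. \tag{1}$$

Haupt, Bajwa, Raz, and Nowak [1] proved that a random binary sequence permits nearly oracle-optimal estimation of all $S$-sparse channels once $k$ is of order $S^2\log n$. Their proof applies Geršgorin's theorem to the autocorrelations, and they observed that it covers any deterministic sequence whose autocorrelations are small. Later work reduced $k$ to $S$ times logarithmic factors for random sequences [4], [5], but gave no efficient way to exhibit a good sequence. Deterministic designs remained limited by the coherence argument, which needs $k$ of order at least $S^2$ when $n\ge2k$.

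This paper shows that a deterministic binary sequence can have an almost linear number of samples and almost optimal $\ell_1$ sensitivity to noise at the same time.

The Toeplitz constraint is the main difficulty. Unstructured matrices with $\ell_1$ guarantees can be built from expanders by stacking several sparse hashing matrices [7], [8]. A single transmitter cannot stack its probes. It can only add them, so the receiver has to separate a sum $\sum_cU_c*z_c$. Sparse filters $U_c$ do not allow this, because $U_1*U_2-U_2*U_1=0$. We use dense filters made of layers with geometrically decreasing weights. For each sparse input, one layer has a visible effect. The terms that are much stronger are confined to a thin set of times, and those that are much weaker cannot cancel it.

The rest of this section gives the background on CS. Section II states the results on channel estimation. Section III constructs the matrices. Section IV discusses earlier work and the limitations of the method.

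### A. Compressed Sensing and the Robust Null Space Property

We use the following form of a standard condition [3, Ch. 4].

*Definition 1:* Let $q\in\{1,2\}$. A $k\times n$ matrix $X$ satisfies $NSP_q(S,\tau)$ if its columns have $\ell_2$ norm at most $\sqrt k$ and

$$\|v_T\|_q\le \tfrac14S^{1/q-1}\|v\|_1+\tau S^{1/q-1/2}\,\frac{\|Xv\|_2}{\sqrt k} \tag{2}$$

for all $v\in\mathbb R^n$ and all index sets $T$ with $|T|\le S$.

By the Cauchy–Schwarz inequality, $NSP_2$ implies $NSP_1$. Let $\eta$ have independent $\mathcal N(0,\sigma^2)$ entries. The Dantzig selector [2] is

$$\widehat\beta\in\arg\min\|z\|_1\quad\text{subject to}\quad\|X'(y-Xz)\|_\infty\le2\sigma\sqrt{k\log n}. \tag{3}$$

Write $\beta_S$ for the vector that keeps the $S$ largest entries of $\beta$.

*Lemma 1:* Suppose $X$ satisfies $NSP_q(S,\tau)$. Put $\theta=\sigma\sqrt{(\log n)/k}$ and $e=\|\beta-\beta_S\|_1$. With probability at least $1-2/n$, simultaneously for all $\beta$,

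$$\|\widehat\beta-\beta\|_1\le8e+64\tau^2S\theta .$$

If $q=2$, then also $\|\widehat\beta-\beta\|_2\le C(e/\sqrt S+\tau^2\sqrt S\,\theta)$ for an absolute constant $C$.

*Proof:* By a union bound, $\beta$ is feasible in (3) with the stated probability. Let $v=\widehat\beta-\beta$, and let $T$ be the support of $\beta_S$. Minimality gives $\|v\|_1\le2\|v_T\|_1+2e$, and feasibility gives $\|Xv\|_2^2/k\le4\theta\|v\|_1$. Hence $\|v\|_1\le4e+8\tau\sqrt{S\theta\|v\|_1}$, which implies the first bound. For the second, apply (2) to the $S$ largest entries of $v$. The remaining entries have $\ell_2$ norm at most $\|v\|_1/\sqrt S$. ■

## II. Deterministic Toeplitz Matrices and Sparse Channel Estimation

Throughout, $S_0=\exp((\log\log n)^6)$. All algorithms are deterministic. The threshold on $n$ and the polynomial bounding the running time may depend on $\alpha$.

### A. The Oracle Benchmark

Suppose the columns of $X$ have norm at most $\sqrt k$. Give $S$ known taps independent random values $\pm\sigma/\sqrt k$. Even if all other taps are revealed, the sign of a given tap is misjudged with probability bounded away from zero. Every estimator therefore has worst-case expected $\ell_1$ error at least $cS\sigma/\sqrt k$ and mean squared error at least $cS\sigma^2/k$, for an absolute $c>0$. Exact noiseless recovery requires $k\ge S$.

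### B. Error of Dantzig Selector Channel Estimates

*Theorem 1 (Binary Training):* Fix $\alpha>0$. For sufficiently large $n$ and $S_0\le S\le n$, one can compute in time polynomial in $n$ an integer $k\le S^{1+\alpha}$ and a sequence $x\in\{\pm1\}^{n+k-1}$ with the following property. For the matrix (1), with probability at least $1-2/n$ over the noise, the estimate (3) satisfies

$$\|\widehat\beta-\beta\|_1\le8\|\beta-\beta_S\|_1+S^\alpha\cdot\frac{S\sigma}{\sqrt k}\qquad\text{for all }\beta\in\mathbb R^n .$$

In particular, every $S$-sparse channel is recovered exactly when $\sigma=0$.

Both the number of samples and the noise term are optimal up to a factor $O(S^\alpha)$.

*Theorem 2 (Squared Error):* Under the same assumptions, one can compute in polynomial time an integer $k\le S^{3/2+\alpha}$ and a real sequence $x$, of average power at most one in every window of length $k$, such that with probability at least $1-2/n$,

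$$\|\widehat\beta-\beta\|_2^2\le C\,\frac{\|\beta-\beta_S\|_1^2}{S}+S^\alpha\cdot\frac{S\sigma^2}{k}\qquad\text{for all }\beta\in\mathbb R^n .$$

Both theorems follow from Lemma 1 and Theorem 4 below, applied with $\alpha/5$, since $\log n=S^{o(1)}$.

## III. Deterministic Toeplitz Matrices Satisfying the Null Space Property

Sequences are real and indexed by $\mathbb Z$. Filters and their inputs have finite support. We write $\|z\|$ for the $\ell_2$ norm, $\|z\|_A$ for the $\ell_2$ norm on a set $A$, and $z_s^*$ for the $s$th largest magnitude of an entry. A tuple of sequences is treated as one long vector.

A filter has *length* $P$ if it is supported in $[0,P)$. Put $\hat f(\omega)=\sum_tf(t)e^{-2\pi\mathrm i\omega t}$, $\|f\|_*=\max|\hat f|$, and $\tilde f(t)=f(-t)$. The filter $f^{[m]}$ has the value $f(t)$ at $mt$ and vanishes off $m\mathbb Z$. Convolution with $f^{[m]}$ acts on each residue class modulo $m$ as convolution with $f$.

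The parameters $\alpha,\gamma,h$ are fixed, and constants may depend on them. Real numbers are computed to accuracy $n^{-C}$, which the slack in the final estimates absorbs.

### A. Coloring by Residues

We first need a short list of moduli, one of which separates many points of any given set. The proof adapts Trevisan's reconstruction argument [9], with the weak designs of [10], to the Chinese remainder code.

*Lemma 2:* Fix $0<\gamma\le1/4$. For large $N$ one can compute, in time polynomial in $N$, a set $\mathcal Q_\gamma(N)$ of at most $D(N)=\exp(C(\log\log N)^3)$ positive integers with the following property. For every nonempty subset $T$ of an interval of $N$ integers, some $Q\in\mathcal Q_\gamma(N)$ satisfies

$$Q\le|T|^{1+\gamma},\qquad|T\bmod Q|\ge|T|/D(N).$$

*Proof:* Put

$$\nu=\lceil\log_2N\rceil,\quad \ell=C_1\lceil\log_2\nu\rceil,\quad u=C_1\ell,\quad \theta=(1+1/u)^\ell,\quad K=2^\ell/(2\nu^3).$$

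Index the first $2^\ell$ primes as $p_\xi$, $\xi\in\{0,1\}^\ell$. The largest is $p=O(\ell2^\ell)$. Choose the integer $C_1$ so large that $K\ge p^{\theta(1-\gamma/4)}$.

Choose $\tau_1,\dots,\tau_\nu\in\{1,\dots,u\}^\ell$ successively so that $\sum_{j<i}2^{A_{ij}}\le\theta(i-1)$, where $A_{ij}$ counts the coordinates in which $\tau_i$ and $\tau_j$ agree. This is possible because the right side is the average over $\tau_i$. For a seed $\omega\in\{0,1\}^{\ell\times u}$, let $\omega_i=(\omega_{a,\tau_i(a)})_{a\le\ell}$. Let $\mathcal Q_0$ consist of all products $p_{\omega_1}\cdots p_{\omega_m}$ with $0\le m\le\nu$. Set $D_1=2\nu2^{\ell u+\ell}$ and $D_0=(D_1p^\theta)^{4/\gamma}$.

*Claim.* If $|T|>D_0$, then for at least half of the points $t\in T$ there is $Q\in\mathcal Q_0$ with $Q\le|T|$ such that the class of $t$ modulo $Q$ contains at most $|T|^{\gamma/2}$ points of $T$.

Let $m$ be maximal with $D_1p^{\theta m}\le|T|$. Then $1\le m\le\nu$, $p^m\le|T|$, and $K^m\ge|T|^{1-\gamma/2}$. For a seed $\omega$, let $T_i$ be the set of points of $T$ congruent to $t$ modulo each of $p_{\omega_1},\dots,p_{\omega_i}$. Say that $t$ is *predicted* at $(\omega,i)$ if $|T_i|>|T_{i-1}|/K$. If some seed has no prediction at any $i\le m$, then $|T_m|\le|T|/K^m$, as required.

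Otherwise, there are an index $i$ and a setting of the bits outside $\omega_i$ such that $t$ is predicted for at least $a=\lceil2^\ell/\nu\rceil$ values of $\xi=\omega_i$. As $\xi$ varies, at most $\theta m$ primes occur as $p_{\omega_j}$ with $j<i$. Record $i$, the setting, and the residues of $t$ modulo those primes. There are at most $\nu2^{\ell u}p^{\theta m}$ records.

A record determines $T_{i-1}$ for each $\xi$, and hence a list of fewer than $K$ predicted residues modulo $p_\xi$. There are at most $K2^\ell$ list entries in all. Each point with this record matches $a$ entries. Two points match at most $\nu$ common entries, since their difference has at most $\nu$ prime divisors. If $M$ points have this record, Cauchy–Schwarz gives

$$(Ma)^2\le K2^\ell(Ma+M^2\nu).$$

Since $K2^\ell\nu\le a^2/2$, we get $M\le2^\ell$. There are thus at most $D_1p^{\theta m}/2\le|T|/2$ exceptional points, proving the claim.

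We now show by induction on $R$ that, if $|T|\le D_0^{2^R}$, then

$$\sum|T\bmod Q_1\cdots Q_R|\ge2^{-R}|T|/D_0,$$

where the sum is over tuples in $\mathcal Q_0^R$ with product at most $|T|^{1+\gamma}$. If $|T|\le D_0$, take every $Q_i=1$. Otherwise, for each $Q_1\le|T|$, apply the induction hypothesis to each class of $T$ modulo $Q_1$ of size at most $|T|^{\gamma/2}$. The resulting products are at most $|T|^{1+(1+\gamma)\gamma/2}\le|T|^{1+\gamma}$. By the claim, the sizes of these classes sum to at least $|T|/2$, which completes the induction.

Take $R=\lceil\log_2\nu\rceil$, and let $\mathcal Q_\gamma(N)$ consist of all $R$-fold products. Both $\log|\mathcal Q_0|$ and $\log D_0$ are $O(\log^2\nu)$, so the lemma follows. ■

The next estimate is Geršgorin's bound, used once in each color class. Hashing and incoherence are combined in a related way in [11].

*Lemma 3:* Let vectors $\phi_j$ satisfy $\|\phi_j\|\ge1$ and $|\langle\phi_j,\phi_{j'}\rangle|\le\mu$ for $j\ne j'$. Suppose they are colored so that vectors of different colors have disjoint supports. Let $T'$ index vectors of distinct colors, and let $T''$ index all vectors whose support meets that of one of them. Then

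$$\|v_{T'}\|_1\le\sqrt{|T'|}\,\Big\|\sum_jv_j\phi_j\Big\|+\mu\|v_{T''}\|_1 .$$

*Proof:* Take the inner product of the sum with $\phi_j$ and divide by $\|\phi_j\|^2$. This bounds $|v_j|$ by the norm of the sum on the support of $\phi_j$, plus $\mu\sum|v_{j'}|$ over the vectors meeting $\phi_j$. For different $j\in T'$, these supports are disjoint, and so are these index sets. Add the bounds. ■

*Lemma 4:* Divide $[0,N)$ into frames of equal length, each containing at least $w$ marked integers. In polynomial time one can select one marked point per frame so that the selected set $A$ satisfies

$$|A\cap(A+\tau)\cap I|\le C\log(2N)$$

for every $\tau\ne0$ and every interval $I$ that is at most $3w$ frames long.

*Proof:* It suffices to consider $0<\tau<N$ and $I\subset[0,N)$. Select points from left to right. Let $Y_{\tau,I}$ be the current count, and let $R_I$ be the number of untreated frames meeting $I$. A uniformly selected point increases $Y_{\tau,I}$ by at most one. It does so with probability at most $2/w$, because a translated frame contains at most two earlier points. Hence some selection does not increase

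$$\sum_{\tau,I}2^{Y_{\tau,I}}(1+2/w)^{R_I}.$$

Initially this sum is $O(N^3)$. ■

We draw two consequences. The first is a convolutional relative of the spread-boosting argument of [12].

*Lemma 5:* Let $g_1,\dots,g_L$ be unit-norm filters of length $R$, all of whose shifts have pairwise inner products at most $\mu$ in magnitude. Let $D=D(N)$, and suppose

$$8DL\mu(2LR)^{1/2-\gamma}\le1 .$$

If $z=(z_1,\dots,z_L)$ is $S$-sparse and supported in an interval of $N$ integers, then some $Q\in\mathcal Q_\gamma(N)$ with $Q\le S^{1+\gamma}$ satisfies

$$\|z\|\le CDLS^\gamma\Big\|\sum_ag_a^{[Q]}*z_a\Big\| .$$

*Proof:* Choose $s\le S$ maximizing $M=s^{1/2+\gamma}z_s^*$. Then $\|z\|\le CM$. The $s$ largest entries occupy at least $s/L$ positions. By Lemma 2, at least $s/(DL)$ of them have distinct residues modulo some $Q\le s^{1+\gamma}$.

Apply Lemma 3 to the shifts of the $g_a^{[Q]}$, colored by residue. Each shift meets at most $2LR$ shifts. Writing $y=\sum_ag_a^{[Q]}*z_a$, we obtain

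$$\frac{Ms^{1/2-\gamma}}{DL}\le\sqrt s\,\|y\|+\mu M\sum_{i\le2LRs}i^{-1/2-\gamma}\le\sqrt s\,\|y\|+4\mu M(2LRs)^{1/2-\gamma}.$$

The last term is at most half of the left side. ■

The second consequence, in the spirit of [13], says that a small bank of filters moves energy out of any thin set. For $E\subset\mathbb Z$, let $\mathcal M(E;m,L,\vartheta)$ be the set of $t$ such that more than a fraction $\vartheta$ of the points $t+mu$, $-L\le u<L$, belong to $E$.

*Lemma 6:* Fix an integer $h\ge8$. For large even $L$, one can compute in polynomial time a bank $\mathcal F(L)$ of at most $2D(L)$ filters, of length $L$ and with $\|f\|_*\le1$, such that for all $m,E,z$,

$$\|z\|_{G^c}\le D(L)^3\Big(\max_{f\in\mathcal F(L)}\|f^{[m]}*z\|_{E^c}+L^{-1/(8h)}\|z\|\Big),$$

where $G=\mathcal M(E;m,L,L^{-1/(2h)})$.

*Proof:* For each $Q\in\mathcal Q_{1/(4h)}(L)$, let $R$ be the largest power of two with $(R-1)Q\le L/2$. Then $RQ\ge L/4$. Take a Golay–Rudin–Shapiro pair $g_1,g_2$ of length $R$, with entries $\pm(2R)^{-1/2}$ and $|\hat g_1|^2+|\hat g_2|^2=1$. Put $g_1^{[Q]}$ and $g_2^{[Q]}$ in the bank.

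Identify each class modulo $m$ with $\mathbb Z$, and divide it into intervals $I$ of length $L/2$. Put $I^+=I+[0,L/2]$. If $I$ meets $G^c$, then $|E\cap I^+|\le2L^{1-1/(2h)}$.

Write $D=D(L)$. Among the $s$ largest entries of $z1_I$, at least $s/D$ have distinct residues modulo some $Q\le sL^{1/(4h)}$. For these positions $t$, the identities

$$z(t)=\sum_{a=1}^2\sum_{u=0}^{R-1}g_a(u)\,(g_a^{[Q]}*z)(t+uQ)$$

use disjoint subsets of $I^+$. Also $|E\cap I^+|/R\le8sL^{-1/(4h)}$. Add their absolute values, and apply Cauchy–Schwarz separately on and off $E$. This gives

$$\sqrt s\,(z1_I)_s^*\le D\sum_{f\in\mathcal F(L)}\big(\|f*z\|_{I^+\setminus E}+3L^{-1/(8h)}\|f*z\|_{I^+}\big).$$

Thus $\|z\|_I$ is at most $\sqrt{1+\log L}$ times the right side. Sum squares over the intervals and classes, noting that each point lies in at most two sets $I^+$. ■

### B. Separating a Sum of Convolutions

Fix an integer $h\ge8$, let $b$ be a large power of two, and put

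$$\lambda=b^{1/(8h^2)},\qquad\epsilon=\lambda^{-2h}.$$

*Definition 2:* A *$(b,h)$-separator of size $d$* consists of filters $\rho_1,\dots,\rho_d$ of length $b^{h+1}$ with $\|\rho_c\|_*\le1$, and a positive multiple $\Lambda$ of $b^h$, with the following property. Let $H\subset E\subset\mathbb Z$, where $H$ has period $b^h$. Let $z_{i,c}$, for $0\le i<h$ and $1\le c\le d$, be supported in $H$. Then

$$\max_c\|z_{0,c}\|_{G^c}\le\lambda^{1/2}\Big\|\sum_{i,c}\rho_c^{[b^i]}*z_{i,c}\Big\|_{E^c}+\lambda^{-h}\sum_{i,c}\|z_{i,c}\|, \tag{4}$$

where $G=\mathcal M(E;1,\Lambda,b^{-1/(2h)})$.

A separator handles $h$ consecutive base-$b$ digits. We now use it to handle $r$ digits. Let $r,m$ be positive integers, and assume that, as $b\to\infty$,

$$d=b^{o(1)},\qquad r/m=O(1),\qquad\log^4(r\log b)=o(\log b). \tag{5}$$

For a level $0\le l<r$, call an integer $e\in(l,r]$ a *cut point* if $e=r$, or $m$ divides $e$, or $e-\max(l,m\lfloor e/m\rfloor)\in\{1,2,4,\dots\}$. The cut points $l+1=e_1<\dots<e_{p+1}=r$ satisfy

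$$e_{i+1}-l\le2(e_i-l),\qquad p=O(\log 2r).$$

Let $F_l$ be the indexed family of all filters

$$f_1^{[b^{e_1}]}*\dots*f_p^{[b^{e_p}]},\qquad f_i\in\mathcal F(b^{e_{i+1}-e_i}).$$

The empty convolution is the unit impulse $\delta_0$. These filters are supported in $b^{l+1}\mathbb Z$. By (5), $|F_l|$, $D(b^r)^{3p}$ and $r^{p+1}$ are all $b^{o(1)}$.

A *chain* with initial level $l_0$ is a filter

$$U=\sum_{l=l_0}^{r-1}\epsilon^{\,r-1-l}\sum_{f\in F_l}\rho_{c(l,f)}^{[b^l]}*f. \tag{6}$$

It has length $3b^{r+h}$. A family of chains is *admissible* if, at each level, no label $c$ is used twice in the whole family. In that case $\|U\|_*\le2d$.

The following lemma is the central step of the paper.

*Lemma 7:* Assume (5), and let $(U_\nu)$ be admissible. Let all $z_\nu$ be supported in a set $T$ with $|T|<b^{(1-4/h)r}$, and let $y=\sum_\nu U_\nu*z_\nu$. For every chain with initial level $0$,

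$$\|z_\nu\|\le b^{r/(2h)}\|y\|_{T^c}.$$

*Proof:* **Step 1: Choosing a level.** Put $s=b^{1-4/h}$. Call a class modulo $b^l$ *heavy* if it contains at least $s^{r-l}$ points of $T$. The class $\mathbb Z$ is not heavy, whereas every class modulo $b^r$ that meets $T$ is heavy. The *type* of $t\in T$ is the least $l\ge0$ for which its class modulo $b^{l+1}$ is heavy. Let $T_l$ be the set of points of type $l$, and put

$$a_l=\epsilon^{\,r-1-l}\max\|z_\nu1_{T_l}\|,$$

where the maximum is over chains with initial level at most $l$. Choose $j$ maximizing $\lambda^{-j}a_j$, so that

$$a_l\le\lambda^{l-j}a_j\quad\text{for all }l. \tag{7}$$

Let $y_{l,l'}$ be the output of level $l'$ of all chains on the inputs $z_\nu1_{T_l}$. Then

$$\|y_{l,l'}\|\le d\,\epsilon^{\,l-l'}a_l\qquad(l'\le l). \tag{8}$$

**Step 2: Discarding the large terms.** Let $\mathcal R$ be the union of the classes modulo $b^j$ that meet $T_j$. None of them is heavy or contained in a heavy class modulo a smaller power of $b$.

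Fix one such class and identify it with $\mathbb Z$. For $0\le i<r-j$, let $H_i$ be the union of its heavy subclasses modulo $b^{j+i+1}$. There are fewer than $s^{i+1}$ of these. In the new coordinates, $H_i$ therefore has period $b^{i+1}$ and density at most $b^{-4(i+1)/h}$.

For $i<h$ put $E_i=H_i$. For $i\ge h$ put $E_i=H_i+b^{\,i-\lfloor i/h\rfloor}\mathbb Z$, which increases the density by a factor of at most $b^{1+i/h}\le b^{2i/h}$. In both cases,

$$E_i\text{ has period }b^{i+1}\text{ and density at most }b^{-2(i+1)/h}. \tag{9}$$

Let $E=\bigcup_iE_i$. It contains every point of $T$ in the class. Let $\mathcal R'\subset T^c$ be obtained by removing the corresponding set $E$ from each class of $\mathcal R$.

Level $l'$ preserves classes modulo $b^{l'}$. Consequently $y_{l,l'}$ vanishes on $\mathcal R'$ in each of these cases:

- $l<j$ and $l'>l$, since the output is then supported outside $\mathcal R$;
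- $j\le l<j+h$ and $l'>l$;
- $l\ge j+h$ and $l'\ge l-\lfloor(l-j)/h\rfloor$.

Let $y^\circ=\sum_{j\le l<j+h}y_{l,l}$, omitting indices $l\ge r$. All remaining terms are bounded by (8). Since $\epsilon^{1+\lfloor i/h\rfloor}\le\lambda^{-2(i+1)}$, inequality (7) gives

$$\|y-y^\circ\|_{\mathcal R'}\le2d\sum_{l<j}a_l+2d\sum_{l\ge j}\lambda^{-2(l-j+1)}a_l\le Cd\,a_j/\lambda. \tag{10}$$

**Step 3: Escaping the discarded set.** Work again in one class of $\mathcal R$. Subtract $j$ from the cut points of level $j$, so that $e_1=1$ and $e_{u+1}\le2e_u$. Rescale the filters of $F_j$ accordingly. Put $L_u=b^{e_{u+1}-e_u}$, and define

$$G_0=\mathcal M(E;1,\Lambda,b^{-1/(2h)}),\qquad G_u=\mathcal M(G_{u-1};b^{e_u},L_u,L_u^{-1/(2h)}).$$

We claim that $G_p$ is empty. Define $G_{u,i}$ in the same way, starting from $E_i$ and dividing every threshold by $r$. By induction, $G_u\subset\bigcup_iG_{u,i}$.

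Fix $i$, and take the least $u\ge0$ with $e_{u+1}\ge i+1$. Then $e_{u+1}\le2(i+1)$. The indicator of $G_{u,i}$ is at most the iterated average of $1_{E_i}$ divided by the product of the thresholds. This average is uniform modulo $b^{e_{u+1}}$, because the successive averages run uniformly through successive blocks of digits. By (9),

$$1_{G_{u,i}}\le r^{p+1}\,b^{e_{u+1}/(2h)}\,b^{-2(i+1)/h}\le r^{p+1}b^{-1/h}<1 .$$

Thus $G_{u,i}$ and its successors are empty, proving the claim.

Applying Lemma 6 for $u=p,\dots,1$ now gives, for every $z$,

$$\|z\|\le D(b^r)^{3p}\Big(\max_{f\in F_j}\|f*z\|_{G_0^c}+p\,b^{-1/(8h)}\|z\|\Big).$$

The last term can be absorbed, so

$$\|z\|\le b^{o(1)}\max_{f\in F_j}\|f*z\|_{G_0^c}. \tag{11}$$

**Step 4: Applying the separator.** In this class, $y^\circ$ has the form required in (4). Its inputs are the sequences $\epsilon^{r-1-l}f*(z_\nu1_{T_l})$ with $f\in F_l$. By admissibility, each has its own pair $(l-j,c)$. They are supported in $H=\bigcup_{i<h}H_i$, because $f$ preserves the original classes modulo $b^{l+1}$.

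Combine (4) with (11), and sum squares over the classes of $\mathcal R$. Using (7) and (10), we get

$$a_j\le b^{o(1)}\big(\lambda^{1/2}\|y^\circ\|_{\mathcal R'}+\lambda^{-h}\lambda^{h-1}a_j\big)\le b^{o(1)}\big(\lambda^{1/2}\|y\|_{T^c}+\lambda^{-1/2}a_j\big).$$

For large $b$ this implies $ra_j\le\lambda\|y\|_{T^c}$. For a chain with initial level $0$, it follows that

$$\|z_\nu\|\le\epsilon^{-(r-1)}\sum_la_l\le(\lambda/\epsilon)^r\|y\|_{T^c}\le b^{r/(2h)}\|y\|_{T^c}.\qquad■$$

It remains to construct separators. Very small ones can be found by exhaustive search.

*Lemma 8:* If $d=b^{o(1)}$ and $b$ is large, a $(b,h)$-separator of size $d$ can be found in time $2^{O(db^h)}$.

*Proof:* Put $P=b^h$, $\Lambda=2P$, and $s=\lfloor4Pb^{-1/(2h)}\rfloor$. Let $\|f\|_{(s)}$ be the supremum of $|\langle z',f*z\rangle|$ over unit vectors supported in a common union of at most $s$ classes modulo $P$. Splitting the Fourier integral into cosets of $P^{-1}\mathbb Z$ gives

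$$\|f\|_{(s)}=\sup_{\omega,v,v'}\Big|\frac1P\sum_{a\bmod P}\hat f(\omega+a/P)\,\hat v(a)\,\overline{\hat v'(a)}\Big|. \tag{12}$$

Here $v,v'\in\mathbb C^P$ are unit vectors with a common support of size at most $s$, and their transforms are unnormalized discrete Fourier transforms.

Let $u_1,\dots,u_d$ be filters of length $P$ with independent uniform entries $\pm P^{-1/2}$. The Salem–Zygmund bound gives $\mathbb E\|u_c\|_*=O(\sqrt{\log P})$. We claim that, for every fixed filter $g$ of length $P^2$,

$$\mathbb E\|\tilde u_c*g\|_{(s)}\le C\|g\|_*\sqrt{s/P}\,\log^2P. \tag{13}$$

For fixed $\omega$, the sum in (12) is a Rademacher process. By Parseval's identity, its increments are subgaussian for the metric

$$P^{-1/2}\|g\|_*\big(\|\hat v-\hat v_1\|_\infty+\|\hat v'-\hat v_1'\|_\infty\big).$$

In the norm $\|\hat v\|_\infty$, the $s$-sparse unit vectors have diameter $O(\sqrt s)$ and Dudley entropy integral $O(\sqrt s\log^2P)$; see [14] and [5, Sec. 4]. By Dudley's tail bound, the supremum exceeds $C\|g\|_*\sqrt{s/P}(\log^2P+t)$ with probability at most $2e^{-t^2}$. The transform of $\tilde u_c*g$ has Lipschitz constant $O(P^3\|g\|_*)$. A union bound over a $P^{-4}$-net of values of $\omega$ proves (13).

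For $c\ne c'$, apply (13) conditionally with $g=u_{c'}^{[b^i]}$. For $c=c'$, we use decoupling [3, Thm. 8.11]: the expected norm of the off-diagonal part of a Rademacher quadratic form is at most four times that of the full bilinear form in two independent copies. The diagonal part is $P^{-1}\sum_{0\le t<P}\delta_{(b^i-1)t}$. For $i=0$ it equals $\delta_0$. For $i>0$ it gives mass $1/P$ to each class modulo $P$, so its norm (12) is at most $s/P$ by the Schur test.

By Markov's inequality, some choice of signs has $\|u_c\|_*\le b^{o(1)}$ and

$$\|u_c\|_{(s)}\le\delta,\qquad\big\|\tilde u_c*u_{c'}^{[b^i]}-1_{\{i=0,\,c=c'\}}\delta_0\big\|_{(s)}\le\delta \tag{14}$$

for all $c,c'$ and $i<h$, where $\delta=b^{-1/(4h)+o(1)}$. Such a choice is found in the stated time by enumerating signs, supports and a net in (12).

Now take $H,E,G,z_{i,c}$ as in Definition 2. Fix $c$, and put

$$\zeta=z_{0,c}1_{G^c},\qquad y=\sum_{i,c'}u_{c'}^{[b^i]}*z_{i,c'},\qquad Z=\sum_{i,c'}\|z_{i,c'}\|.$$

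We may assume $\zeta\ne0$. Then $H$ has at most $s$ classes. If an interval $I$ of length $P$ meets the support of $\zeta$, then $E\cap(I+[0,P))$ has at most $s$ points and contains the support of $\zeta1_I$. Summing over a partition into such intervals gives $\|u_c*\zeta\|_E\le2\delta\|\zeta\|$. By (14),

$$\|\zeta\|^2-\delta\|\zeta\|Z\le\langle u_c*\zeta,y\rangle\le b^{o(1)}\|\zeta\|\big(\|y\|_{E^c}+\delta Z\big).$$

Since $\lambda^{-h}=b^{-1/(8h)}$, dividing the filters by $\max_c\|u_c\|_*$ gives (4). ■

Chains built from a small separator form a larger one. Put $h_1=64h^3$, let $b$ be the largest power of two not exceeding $(\log n)^{1/(2h_1)}$, and let

$$m=\lceil(\log\log n)^4\rceil,\qquad B=b^m .$$

Thus $\log B$ is of order $(\log\log n)^5$.

*Lemma 9:* If $L=B^{o(1)}$ and $n$ is large, a $(B,h)$-separator of size $L$ can be computed in time polynomial in $n$.

*Proof:* Put $\gamma=1/h_1$, $r=hm$, $P=B^h=b^r$, and $w=\lceil P^\gamma\rceil$. Apply Lemma 4 to $Lw$ frames of length $Lw$, with all points marked. Split the selected set into $L$ sets of size $w$, and let $g_1,\dots,g_L$ be their normalized indicators. They satisfy the hypothesis of Lemma 5 with $N=P^2$, $R=(Lw)^2$, and $\mu=O(\log P)/w$.

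For each $Q\in\mathcal Q_\gamma(P^2)$ with $Q\le P^{1+\gamma}$, form a chain $U_Q$ with initial level $0$ from a $(b,h_1)$-separator. Give every triple $(Q,l,f)$ its own label. Since $\log(r\log b)=O(\log\log\log n)$, only $b^{o(1)}$ labels are needed. Thus (5) holds, and Lemma 8 takes polynomial time. Define

$$\rho'_a=\sum_QU_Q*g_a^{[Q]},\qquad\Lambda=2P\lceil B^{1/(3h)}\rceil .$$

These filters have length $P_1=\lceil P^{1+4\gamma}\rceil\le B^{h+1}$ and satisfy $\|\rho'_a\|_*\le P^\gamma$. We show that the filters $P^{-\gamma}\rho'_a$ form a separator.

Take $H,E,G,z_{i,a}$ as in Definition 2, with base $B$, and let $y=\sum_{i,a}(\rho'_a)^{[B^i]}*z_{i,a}$. The sequences

$$z'_{i,Q}=\sum_ag_a^{[QB^i]}*z_{i,a}$$

are supported in a union $H'\supset H$ of at most $P^{2\gamma}$ translates of $H$.

For $i\ge1$, passing from $U_Q$ to $U_Q^{[B^i]}$ shifts all levels and cut points by $im$. Levels $l\ge r$ preserve $H'$. At a level $l<r$, the integer $r$ is a cut point, and the cut points beyond $r$ do not depend on $l$. The bank at that level therefore consists of all $f*f''$, where $f\in F_l$ and $f''$ ranges over a family of $b^{o(1)}$ filters supported in $P\mathbb Z$ and depending only on $i$. Consequently, off $H'$,

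$$y=\sum_QU_Q*z'_{0,Q}+\sum_{i\ge1,\,Q,\,f''}W_{i,Q,f''}*\zeta_{i,Q,f''}. \tag{15}$$

Here $W_{i,Q,f''}$ is a chain with initial level $im$, and $\zeta_{i,Q,f''}=\epsilon^{im}f''*z'_{i,Q}$ is supported in $H'$, with $\epsilon$ the weight belonging to $(b,h_1)$. The chains in (15) form an admissible family, because all the original labels were distinct.

Write the right side of (15) as $\mathcal A\mathbf z$, where $\mathbf z$ consists of the $z_{0,a}$ and the $\zeta_{i,Q,f''}$. The filters of $\mathcal A$ have length $P_1$. Also $\|\mathcal A\|\le P^{2\gamma}$ and $\|\mathbf z\|\le P^\gamma\sum_{i,a}\|z_{i,a}\|$.

Divide $\mathbb Z$ into intervals $I$ of length $\Lambda/2$. Let $I^+=I+[0,P_1)$, and let $\partial I$ consist of the points outside $I$ within distance $P_1$ of it. By averaging over the offset of the partition, we may assume

$$\sum_I\|\mathbf z\|_{\partial I}^2\le(4P_1/\Lambda)\|\mathbf z\|^2 .$$

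Suppose $I$ meets $G^c$. Then $H$ has density at most $B^{-1/(2h)}$, and $T=(E\cup H')\cap I^+$ satisfies

$$|T|\le2\Lambda B^{-1/(2h)}(1+P^{2\gamma})<P^{1-4\gamma}.$$

Apply Lemma 7, and then Lemma 5, to the input $\mathbf z1_I$. Its output is supported in $I^+$ and equals $y-\mathcal A(\mathbf z1_{\partial I})$ on $I^+\setminus T$. Hence

$$\|z_{0,a}\|_I\le P^{2\gamma}\big(\|y\|_{I^+\setminus E}+P^{2\gamma}\|\mathbf z\|_{\partial I}\big).$$

Summing squares gives

$$\|z_{0,a}\|_{G^c}\le P^{4\gamma}\|P^{-\gamma}y\|_{E^c}+P^{8\gamma}B^{-1/(6h)}\sum_{i,a'}\|z_{i,a'}\| .$$

By the choice of $h_1$, the two coefficients are at most $B^{1/(16h^2)}$ and $B^{-1/(8h)}$. This is (4). ■

*Theorem 3 (Sparse Channel Separation):* Fix $\alpha>0$. Let $n$ be sufficiently large, $S_0\le S\le n^3$, and $d\le\exp((\log\log n)^4)$. In time polynomial in $n$ one can compute filters $U_1,\dots,U_d$ of length $S^{1+\alpha}$, with $\|U_c\|_*\le1$, such that

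$$\|z\|\le S^\alpha\Big\|\sum_cU_c*z_c\Big\| \tag{16}$$

for every $S$-sparse tuple $z=(z_1,\dots,z_d)$.

*Proof:* Choose $h\ge8$ with $(1-4/h)^{-1}<1+\alpha$. Take $B$ as in Lemma 9, and let $r$ be minimal with $B^{(1-4/h)r}>S$. Form $d$ admissible chains with base $B$ and initial level $0$, taking $m=r$ in the definition of cut points. They need $\exp(O((\log\log n)^4))=B^{o(1)}$ labels, so Lemma 9 supplies the separator and (5) holds.

We have $B=S^{o(1)}$ and $B^r\le BS^{1/(1-4/h)}$. Divide the chains by their largest norm $\|\cdot\|_*$, which is at most $B^{o(1)}$, and apply Lemma 7. ■

### C. Binary Entries

We use the standard derandomization of Hoeffding's inequality by conditional expectations [15]. Given $\xi\in[0,1]^N$ and vectors $a_1,\dots,a_J$, one can find $\xi'\in\{0,1\}^N$ in polynomial time with

$$|\langle a_j,\xi'-\xi\rangle|\le C\|a_j\|\sqrt{\log 2J}\quad\text{for all }j. \tag{17}$$

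Using a grid of frequencies, one can in particular ensure $\|\xi'-\xi\|_*\le C\sqrt{N\log 2N}$.

Direct rounding would destroy (16). We first concentrate the filters on a small set of frequencies, where they will dominate the rounding error.

*Lemma 10:* Suppose $S\le n^2$, and require (16) only for tuples supported in an interval of $n^2$ integers. Then the filters of Theorem 3 can be taken of the form

$$U_c=A_0^{-1}\,\varpi*V_c .$$

Here $V_c$ and $\varpi$ have length $S^{1+\alpha}$, the entries of $V_c$ lie in $\{0,1\}$, $\|\varpi\|_*\le1$, $\hat\varpi(0)=0$, and $A_0\ge\sqrt S$.

*Proof:* Take $\gamma$ small in terms of $\alpha$. Put

$$\delta=\gamma^2/20,\quad M=\lceil40/\gamma\rceil,\quad R=\lceil S^\gamma\rceil,\quad N=2MR,\quad L=S^{10\delta}.$$

Write $K_R(\omega)=\big(\sin(\pi R\omega)/(R\sin\pi\omega)\big)^2$ for the Fejér kernel with peak one.

**Step 1: A sparse filter with a small passband.** Round the constant vector $1/L$ on $\mathbb Z_N$. This gives a set $\Omega$ of size $(1+o(1))N/L$ whose nontrivial exponential sums are $O(\sqrt{N\log N})$. Define

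$$\hat\chi(\omega)=\frac1{4M}\sum_{a\in\Omega,\,\pm}K_R(\omega\pm a/N).$$

Then $0\le\hat\chi\le1$ and $\|\chi\|^2\le2/L$.

Let $\Theta$ be the multiple of $\sum_{a,\pm}K_R(\omega\pm a/N)^{2M}$ with integral one. It has degree less than $N$, its nonconstant coefficients are $O(L\sqrt{(\log N)/N})$, and $\Theta\le CL\hat\chi^{2M}$. By the Fejér–Riesz theorem, $\Theta=|\hat g|^2$ for a real unit-norm filter $g$ of length $N$. Since $LN^{-\gamma}\le S^{-10\delta}$, Lemma 5 applies to this single filter, on intervals of $n^2$ integers.

Let $z$ be a tuple as in the statement, and apply that lemma to its largest component. With $\chi_Q=\chi^{[Q]}$, some $Q\in\mathcal Q_\gamma(n^2)$ with $Q\le S^{1+\gamma}$ satisfies $\|\chi_Q^{*M}*z\|\ge S^{-2\gamma}\|z\|$. Hence, for some $0\le j<M$, the tuple $z'=\chi_Q^{*j}*z$ satisfies

$$\|z'\|\ge S^{-2\gamma}\|z\|,\qquad\|\chi_Q*z'\|\ge S^{-\delta}\|z'\|. \tag{18}$$

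Let $\bar\chi$ be the sum of $\chi_Q$ over all $Q\in\mathcal Q_\gamma(n^2)$ with $Q\le S^{1+\gamma}$. It does not depend on $z$. Since all the transforms are nonnegative, $z''=\bar\chi*z'$ has norm at least $S^{-\delta}\|z'\|$. It is $S^{1+3\gamma}$-sparse.

Use Theorem 3 at that sparsity to obtain filters $U_c^\circ$ of length $S^{1+4\gamma}$, with constant $S^\delta$ in (16).

**Step 2: Reducing the peak amplitude.** Put $P=4\lceil S^{1+6\gamma}\rceil$. For signs with $\varepsilon_{-a}=\varepsilon_a$, define a real filter by

$$\hat\phi(\omega)=\sum_{a\bmod P}\varepsilon_a\,\mathrm i^a\,K_P(\omega-a/P).$$

The kernels sum to one, so $|\hat\phi|\le1$. The nearest $a$ contributes at least $4/\pi^2$ in magnitude. The other indices of the same parity contribute at most $2\sum_{j\ge1}(3j)^{-2}=\pi^2/27$, and those of opposite parity are in quadrature. Thus $|\hat\phi|\ge1/30$.

For any filter $f$, the entry $(\phi*f)(t)$ is a linear form in the free signs. By Cauchy–Schwarz, its coefficient vector has norm at most $\sqrt{2/P}\,\|f\|$. By (17), we can choose the signs so that all the sequences $\xi_c=\phi*\bar\chi*U_c^\circ$ satisfy

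$$\|\xi_c\|_\infty\le S^{o(1)}/\sqrt{LP}.$$

They are supported in $[-2P,2P]$. With $A=S^{4\delta}\sqrt P$, we have $A\|\xi_c\|_\infty\le1/2$.

**Step 3: Rounding.** Write $\kappa_t=t^{-1}1_{[0,t)}$. Put $P'=\lceil S^{1+5\gamma}\rceil$ and

$$\psi=\tfrac12\,1_{[-(M+2)P,\,2P]}*\kappa_P^{*M},\qquad\varpi=2^{-M}(\delta_0-\kappa_{P'})^{*M}.$$

Then $\psi=1/2$ on $[-2P,2P]$, and $\|\varpi*\psi\|_*\le CP(P'/P)^M\le1$. Round $\psi+A\xi_c$, whose entries lie in $[0,1]$, to

$$V_c=\psi+A\xi_c+e_c,\qquad\|e_c\|_*\le S^{o(1)}\sqrt P .$$

Sparsity gives $\|\kappa_{P'}*z''\|\le S^{-\gamma}\|z''\|$. Expanding $\varpi$ and using (16), we obtain $\|\sum_c\varpi*U_c^\circ*z_c''\|\ge2^{-M-1}S^{-\delta}\|z''\|$. Therefore

$$\Big\|\sum_c\varpi*V_c*z'_c\Big\|\ge\big(C^{-1}AS^{-2\delta}-S^{o(1)}\sqrt P\big)\|z'\|\ge\sqrt P\,\|z'\| .$$

Convolution with $\chi_Q^{*j}$ is a contraction and commutes with the other filters. By (18),

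$$\Big\|\sum_c\varpi*V_c*z_c\Big\|\ge S^{-2\gamma}\sqrt P\,\|z\| .$$

Finally, $\|\varpi*V_c\|_*\le A_0:=S^\gamma\sqrt P$. Shift all the $V_c$ by the same amount into an interval $[0,CP)$. This proves the lemma when $7\gamma\le\alpha$. ■

### D. The Training Sequence

*Theorem 4:* Fix $\alpha>0$ and $q\in\{1,2\}$. For sufficiently large $n$ and $S_0\le S\le n$, one can compute in time polynomial in $n$ a Toeplitz matrix (1) with $k\le S^{2-1/q+\alpha}$ rows that satisfies $NSP_q(S,S^\alpha)$. For $q=1$, its entries are $\pm1$.

*Proof:* Take $\gamma$ small in terms of $\alpha$, and put

$$S'=\lceil S^{2-1/q+4\gamma}\rceil,\quad P=\lceil S'S^\gamma\rceil,\quad k_0=\lceil PS^{3\gamma}\rceil,\quad k=3k_0+P .$$

The vector $Xv$ is the restriction of $x*v$ to $[n+1,n+k]$. Let $J$ consist of the last $3k_0$ points of this window, and let $J_0$ be the middle third of $J$.

**Step 1: Pulse trains.** Put $D=D(n)$ and $W=\lceil D\log^3n\rceil$. Use one label $c=(s,Q)$ for each power of two $s\le S$ and each $Q\in\mathcal Q_\gamma(n)$ with $Q\le s^{1+\gamma}$. The number $d$ of labels is at most $\exp((\log\log n)^4)$. Let

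$$w_s=\lceil W(S/s)^{1-1/q}\rceil,$$

so that $Qw_s^2\le S^{1+2\gamma}$.

For the label $c$, cover $[0,n+k]$ by frames of length $\lfloor k_0/(w_s+1)\rfloor$, and mark the multiples of $Q$. If $q=1$, all labels have the same frames, of length at least $2dP$. In that case, number the labels from $0$ and keep only the marks whose offset in the frame lies in $[2cP,(2c+1)P)$. In either case, every frame has at least $w_s$ marks.

Lemma 4 gives sets $A_c$. For $v\in\mathbb R^n$, put

$$a_c=w_s^{-1/2}1_{A_c},\qquad z_c=a_c*v .$$

The shifts of $a_c$ by $1,\dots,n$, restricted to $J_0$, have norm at least one and pairwise inner products $O(\log n)/w_s$. Color them modulo $Q$. Lemmas 2 and 3, applied to the $s$ largest entries of $v$, give

$$\frac sD\,v_s^*\le\sqrt s\,\|z\|_{J_0}+\frac{C\log n}{w_s}\|v\|_1 .$$

For $|T|\le S$, we have $\|v_T\|_q\le\sum_ss^{1/q}v_s^*$, where the sum is over powers of two $s\le S$. Hence

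$$\|v_T\|_q\le S^{1/q-1/2+o(1)}\|z\|_{J_0}+o(1)\,S^{1/q-1}\|v\|_1. \tag{19}$$

Counting pulses also gives

$$\|z1_J\|_1\le Cd\sqrt{w_1}\,\|v\|_1. \tag{20}$$

**Step 2: Combining the trains.** Take filters $U_c$ of length $P$ for sparsity $S'$, with constant $K=S^\gamma$ in (16). Use Lemma 10 if $q=1$ and Theorem 3 if $q=2$. Write

$$\mathcal Uz=\sum_cU_c*z_c,\qquad x^\circ=\sum_cU_c*a_c,$$

so that $\mathcal Uz=x^\circ*v$.

Every tuple $\zeta$ supported in $J$ satisfies

$$\|\zeta\|\le K\big(\|\mathcal U\zeta\|+\|\zeta\|_1/\sqrt{S'}\big). \tag{21}$$

This follows from Maurey's sampling argument, as used in [16]. Let $\zeta'$ be the average of $S'$ independent signed coordinate vectors of norm $\|\zeta\|_1$, each with mean $\zeta$. Then $\mathbb E\|\zeta'\|^2\ge\|\zeta\|^2$ and $\mathbb E\|\mathcal U\zeta'\|^2\le\|\mathcal U\zeta\|^2+\|\zeta\|_1^2/S'$. Applying (16) to $\zeta'$ proves (21).

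To handle the ends of the window, let $I_i=J_0+[-iP,iP]$ for $0\le i\le N=\lfloor k_0/P\rfloor$. For $i<N$, the sequence $\mathcal U(z1_{I_i})$ is supported in $I_i+[0,P)\subset J$. There it equals $\mathcal Uz-\mathcal U(z1_{I_{i+1}\setminus I_i})$. By (21),

$$\|z\|_{I_i}\le K\big(\|\mathcal Uz\|_J+\sqrt d\,\|z\|_{I_{i+1}\setminus I_i}+\|z1_J\|_1/\sqrt{S'}\big).$$

If $K\sqrt d\,\|z\|_{I_{i+1}\setminus I_i}\le\frac12\|z\|_{I_i}$ for some $i$, the middle term is absorbed. Otherwise,

$$\|z1_J\|_1^2\ge\|z\|_J^2\ge\Big(1+\frac1{4K^2d}\Big)^N\|z\|_{J_0}^2\ge S'\|z\|_{J_0}^2 .$$

In both cases, $\|z\|_{J_0}\le2K(\|\mathcal Uz\|_J+\|z1_J\|_1/\sqrt{S'})$. We have $K\sqrt{Sw_1/S'}\le S^{-\gamma+o(1)}$, so (19) and (20) yield

$$\|v_T\|_q\le o(1)\,S^{1/q-1}\|v\|_1+S^{1/q-1/2+2\gamma}\|x^\circ*v\|_J. \tag{22}$$

**Step 3: Normalization.** Suppose $q=2$. Since $\|U_c\|_*\le1$, the norm of $x^\circ$ on any window of length $k$ is at most $Cd$. Take $x=\sqrt k\,x^\circ/(Cd)$. Then (22) implies (2).

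Suppose $q=1$. By the choice of marks, the shifted words in $\sum_cV_c*1_{A_c}$ do not overlap. Therefore

$$x=2\sum_cV_c*1_{A_c}-1$$

has entries $\pm1$. Since $\varpi$ annihilates constants, $\varpi*x=2A_0\sqrt W\,x^\circ$. The filter $\varpi$ is a contraction of length $P$, so

$$\|x^\circ*v\|_J\le\|Xv\|/\sqrt{S'}\le S^{3\gamma}\|Xv\|/\sqrt k .$$

Again (22) implies (2). In both cases, $k\le S^{2-1/q+9\gamma}$ and $\tau\le S^{5\gamma}$. ■

## IV. Discussion

### A. Several Transmitters and Smaller Sparsity

Theorem 3 has a direct interpretation. If $d$ transmitters send $U_1,\dots,U_d$ simultaneously and the full output is observed, then channels with at most $S/2$ nonzero taps in total are stably determined by that output. Romberg and Neelamani [17] studied this separation problem for random probes.

For $S<S_0$, Theorem 1 may be applied with $\lceil S_0\rceil$ in place of $S$. Thus, for large $n$, at most $\max(S,\lceil S_0\rceil)^{1+\alpha}$ consecutive samples suffice for exact recovery at every sparsity level.

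### B. Connections with Other Works

The observation model and the comparison of the Dantzig selector with an oracle are taken from [1]. For random sequences, Rauhut, Romberg, and Tropp [4] obtained the restricted isometry property (RIP) with $S^{3/2}$ rows, and Krahmer, Mendelson, and Rauhut [5] with $S$ rows, both up to logarithmic factors.

The closest deterministic work known to us is that of Saligrama [6]. It builds Toeplitz matrices from higher-order chirps and analyzes them through autocorrelations and Geršgorin's theorem. Li, Gan, and Ling [18] use deterministic filters with random sampling times. We know of no published deterministic construction for consecutive samples that has nearly oracle-optimal noise guarantees with $k\le S^{2-c}$ and $k\ll n$.

Without the Toeplitz constraint, Bourgain, Dilworth, Ford, Konyagin, and Kutzarova [19] passed the square-root barrier for RIP. Kümmerle and Mixon [20] recently reached $S=k^{2/3-o(1)}$ for a family with slowly growing aspect ratio. Expanders give unstructured matrices with $\ell_1$ guarantees and almost linearly many rows [7], [8]. Cheraghchi and Indyk [21] used linear condensers to obtain an analogous result for Walsh–Hadamard samples. Hashing by residues appears in Iwen's deterministic Fourier algorithms [22], whose sample bounds, like those of Li and Nakos [23], are quadratic.

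The auxiliary arguments of Section III-A adapt the sources named there. Finding a small object by search and then enlarging it follows the pattern of concatenated codes. The definition of types is a Calderón–Zygmund stopping rule, and the treatment of the window in Theorem 4 is the hole-filling argument from elliptic regularity. The main new ingredients are the weighted chains (6), Lemma 7, and their use to enlarge a separator.

### C. Limitations

The results are asymptotic, and the threshold on $n$ is far beyond practical channel lengths. They do not give RIP, since the filters separate sparse inputs only up to a factor $S^\alpha$.

The exponent $3/2$ in Theorem 2 arises because controlling a single large tap uses about $\sqrt S$ pulses per window. The input to the separating filters then has about $S^{3/2}$ nonzero entries. We have not obtained nearly oracle-optimal squared error with almost linearly many samples, or with a binary sequence and subquadratically many samples.
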